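# Exact Complexity and Tight Capacity Bounds of WSTL Formulas for Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Weighted Signal Temporal Logic (WSTL) formula is rank-realizable on a set of signals if its weights can produce every ranking of the set. Its rank-capacity is the size of the largest such set. Karagulle, Cardona, Ozay, and Vasile introduced these notions and proposed a mixed-integer certificate for rank-realizability, leaving necessary conditions open. We show that this certificate needs an additional linear independence condition, with which it is locally necessary and sufficient. We then prove that rank-realizability is $\Pi_2^{\mathrm P}$-complete, so no efficiently constructible mixed-integer linear program decides it unless $\mathrm{NP}=\mathrm{coNP}$. The largest rank-capacity with $p$ weights and $n\ge p$ predicate-time pairs is shown to be $\Theta(p\log n/\log(p\log n))$. Without the Until operator, the largest rank-capacity with $p$ weights is $\Theta(p^2/\log p)$. Finally, the largest rank-capacity of a two-level formula with $n$ predicate-time pairs is $(3/2+o(1))n$, whereas the certificate never covers more than $n$ signals.

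## I. Introduction

Weighted Signal Temporal Logic (WSTL) attaches positive weights to the operators of a specification [2]. The weights change the robustness of a trajectory but not its sign, so they can be fitted to human preferences without ever favoring a violating trajectory over a satisfying one [3]. Karagulle, Cardona, Ozay, and Vasile [1] began the study of which preferences can be fitted. Their main theorem certifies that all rankings of a signal set are achievable when some valuation ties the signals through distinct critical paths. They search for this valuation with a Mixed-Integer Linear Program (MILP), and use it to bound rank-capacity from below. To our knowledge, these are the only earlier results on the two notions. They leave two questions: $(i)$ can a test of this kind be exact, and $(ii)$ how large can rank-capacity be?

For rank-realizability, we identify exactly when a certificate of [1] yields all rankings near its valuation, which also repairs the theorem of [1] for weights shared across time. The certificate is complete for a single conjunction or disjunction. With one more level of operators, the problem becomes complete for the second level of the polynomial hierarchy.

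For rank-capacity, we prove matching upper and lower bounds. The upper bounds count regions of hyperplane arrangements, as Cover [4] did for linear scores, and the sharp constant uses the polytope lifting of Bayer, Peeva, and Sturmfels [5], which goes back to Scarf. Two lower bounds adapt bit extraction from neural network theory [6], [7] to the monotone operations of WSTL. The third is related in spirit to the fact that unions of geometric ranges can shatter more points than they have parameters [8]. All three exceed what the certificate can establish.

## II. Preliminaries

We write $(a{:}b)=\{a,\dots,b\}$ and take logarithms in base 2. A signal $s$ maps discrete times to real vectors, and a predicate $\mu$ has the form $h_\mu(s(t))\ge0$. As in [1], the weighted robustness is given by $r(s,\top,t)=\infty$, $r(s,\mu,t)=h_\mu(s(t))$, $r(s,\lnot\phi,t)=-r(s,\phi,t)$, and

$$
\begin{aligned}
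r(s,\textstyle\bigwedge_j\phi_j,t)&=\min_j\, w_j\,r(s,\phi_j,t),\\
r(s,\square_{[a,b]}\phi,t)&=\min_{\tau\in(a:b)}w_\tau\,r(s,\phi,t+\tau),\\
r(s,\phi_1\mathbf U_{[a,b]}\phi_2,t)&=\max_{\tau\in(a:b)}\min\Big(w^1_\tau\min_{t'\in(t:t+\tau)}r(s,\phi_1,t'),\ w^2_\tau\,r(s,\phi_2,t+\tau)\Big).
\end{aligned}
$$

The operators $\lor$ and $\Diamond$ are obtained from $\land$ and $\square$ by replacing $\min$ with $\max$. Each occurrence of an operator has its own positive weights, which are reused at every time at which it is evaluated [1, Ex. 2]. We let $p$ be the number of weights and write $r(s,\phi_w)$ for the robustness at time $0$ under $w\in\mathbb R^p_{>0}$. The *temporal depth* is the largest number of nested temporal operators.

Unrolling the recursion and pushing negations down gives a tree of minima and maxima. Its *leaves* are the predicate-time pairs, counted with multiplicity; constants $\pm\infty$ are not counted. Their number is $n$ (written $\tilde p$ in [1]). The *base weight* of a leaf $\ell$ is the product of the weights on its path, and its *path vector* $a_\ell\in\{0,1\}^p$ indicates these weights. A formula is *two-level* if, after adjacent nodes of the same type are merged, its tree is a maximum of minima of leaves or a minimum of maxima of leaves.

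A *fresh predicate* is a predicate $s^j\ge0$ on a coordinate used nowhere else. Its values can be prescribed freely.

## III. Expressivity of WSTL for Learning to Rank

**Definition 1 ([1]).** A formula $\phi$ is *rank-realizable* on $\mathcal X=\{s_1,\dots,s_d\}$ if for every permutation $\sigma$ there is a valuation $w$ with
$$r(s_{\sigma(1)},\phi_w)>\dots>r(s_{\sigma(d)},\phi_w).$$
The *rank-capacity* $\mathrm{RC}(\phi)$ is the largest size of such a set $\mathcal X$.

Weights affect neither the sign nor the finiteness of robustness. For $d\ge2$, rank-realizability therefore requires finite values with a common nonzero sign. Exchanging $\min$ with $\max$ and negating the leaves reverses this sign and all rankings, so we assume that the sign is positive.

As in [1], we pass to log-weights $v=\log w$. The monotone map $x\mapsto\log\max(x,0)$ commutes with $\min$ and $\max$. Hence

$$f_i(v):=\log r(s_i,\phi_w)=F\big((a_\ell\cdot v+c_{i\ell})_{\ell\in(1:n)}\big),\tag{1}$$

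where $F$ evaluates the tree and $c_{i\ell}$ is the logarithm of the value of leaf $\ell$ on $s_i$, or $-\infty$ if that value is not positive. Each $f_i$ is real-valued and continuous.

**Lemma 1.** Consider the hyperplanes in $\mathbb R^p$ on which two different finite affine functions $a_\ell\cdot v+c_{i\ell}$ agree. Every achievable ranking holds throughout some open region of this arrangement.

*Proof.* An achievable ranking holds on a nonempty open set, which meets a region. On that region all comparisons between the affine functions are constant. These comparisons determine the order of the $f_i$. ∎

Table I summarizes the results.

**Table I. Overview.** Capacity entries are maxima over the stated class of formulas.

| Question | Answer | Result |
|---|---|---|
| All rankings near a certificate | Iff the path vectors are independent | Thm. 1 |
| Deciding rank-realizability | $\Pi_2^{\mathrm P}$-complete | Thm. 2 |
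| Capacity with $p$ weights and $n\ge p$ leaves | $\Theta(p\log n/\log(p\log n))$ | Thm. 3 |
| Capacity without Until, at temporal depth $L$ | $\Theta(pL\log(2p/L)/\log p)$ | Thm. 4 |
| Capacity of two-level formulas with $n$ leaves | $(3/2+o(1))n$ | Thm. 5 |

## IV. Rank-Realizability of WSTL Formulas

**Problem 1 (Rank-Realizability).** Given $\phi$ and $\mathcal X$, decide whether $\phi$ is rank-realizable on $\mathcal X$.

For complexity statements, the input is in the logarithmic form used by the MILP of [1]. Each predicate value, for each signal and time, is given by its sign and, if nonzero, by the logarithm of its absolute value, which is assumed rational.

### A. An exact local criterion

A valuation is a *center* if it gives every signal robustness $1$. A leaf is *uniquely critical* for a signal if, at every node on its path, the child leading to that leaf is the only optimizer. The *certificate* of [1, Pb. 2] is a center at which the signals have pairwise distinct, uniquely critical leaves. Theorem 2 of [1] states that a certificate implies rank-realizability. With shared weights, a further hypothesis is needed.

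**Example 1.** Let $\phi=\square_{[0,1]}((x\ge0)\land(y\ge0))$, with leaves $x0,y0,x1,y1$. For each leaf $\ell$, let $s_\ell$ have value $1$ at $\ell$ and $2$ at the other leaves. Unit weights form a certificate. For general base weights $b$, the robustness of $s_\ell$ is $\min(b_\ell,2\min_kb_k)$, so ranking $s_\ell$ above $s_k$ forces $b_\ell>b_k$. Every valuation satisfies $b_{x0}b_{y1}=b_{x1}b_{y0}$. Thus $s_{x0}$ and $s_{y1}$ cannot occupy the top two places.

**Theorem 1 (Local Rank-Realizability).** Let $d\ge2$, and let $w^\star$ be a center at which $s_i$ has a uniquely critical leaf $\ell_i$ for each $i$. All rankings occur in every neighborhood of $w^\star$ if and only if $a_{\ell_1},\dots,a_{\ell_d}$ are linearly independent.

*Proof.* The case $p=0$ is trivial. Unique optimizers persist under small perturbations, so $f_i(v)=a_{\ell_i}\cdot(v-v^\star)$ near $v^\star=\log w^\star$. If the vectors are independent, $(f_1,\dots,f_d)$ maps every neighborhood of $v^\star$ onto a neighborhood of $0$, and all rankings occur.

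Suppose instead that $\sum_i\lambda_ia_{\ell_i}=0$ with $\lambda\ne0$. Every path uses exactly one weight of the outermost weighted operator, so $\sum_i\lambda_i=0$. A ranking that places all signals with $\lambda_i>0$ above all signals with $\lambda_i<0$ then forces $\sum_i\lambda_if_i(v)>0$. This sum vanishes near $v^\star$. ∎

Without temporal operators, every leaf has a weight of its own. Distinct leaves then have independent path vectors, and [1, Thm. 2] holds as stated. In general, independence can be added to the MILP with variables $u_1,\dots,u_d\in\mathbb R^p$, by requiring $a_\ell\cdot u_j=\delta_{ij}$ whenever $\ell$ is marked critical for $s_i$. The corrected certificate covers at most $\min(p,n)$ signals.

**Proposition 1.** Let $\phi$ be a disjunction of predicates, with positive robustness on $\mathcal X$. The following are equivalent:

1. $\phi$ is rank-realizable on $\mathcal X$.
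2. For each $s_i$, some predicate has a positive value on $s_i$ that exceeds its value on every other signal.
3. A certificate exists.

The same holds for a conjunction, with "is less than" in place of "exceeds".

*Proof.* If $s_i$ is ranked first, a predicate attaining its robustness satisfies 2. Given 2, the predicates chosen for different signals are distinct. Scale each to have value $1$ on its signal, and give the remaining predicates sufficiently small weights. This is a certificate, and Theorem 1 gives 1. For a conjunction, rank $s_i$ last and give the remaining predicates large weights. ∎

In particular, a disjunction of $p$ fresh predicates has rank-capacity exactly $p$.

### B. The complexity of an exact test

**Theorem 2 (Complexity of Rank-Realizability).** Problem 1 is $\Pi_2^{\mathrm P}$-complete. It is already hard for disjunctions of conjunctions of predicates, with all predicate values in $\{1,2\}$.

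*Proof.* *Membership.* Each region in Lemma 1 is defined by strict linear inequalities of polynomial encoding length. It therefore contains a rational point of polynomial size, however many inequalities there are [9, Ch. 10]. At such a point the $f_i$ can be evaluated in polynomial time by dynamic programming over subformulas and times. So rank-realizability says that every permutation has a short, efficiently checkable witness.

*Reduction.* Deciding $\forall\boldsymbol x\,\exists\boldsymbol y\ \psi(\boldsymbol x,\boldsymbol y)$, with $\psi$ in conjunctive normal form, is $\Pi_2^{\mathrm P}$-complete [10]. We may assume that no clause contains complementary literals. Let $\mathcal C_\lambda$ be the set of clauses containing the literal $\lambda$.

The set $\mathcal X$ has one signal for each clause, one for each literal of a universal variable, and one further signal $z$. For $Z\subseteq\mathcal X$, each occurrence of $[Z]$ denotes a fresh predicate with value $1$ on $Z$ and $2$ elsewhere. Let $\Gamma$ stand for the conjuncts $[\{C\}]$, one for each clause $C$. For each existential variable $y$ and universal variable $x$, put

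$$
\begin{aligned}
E_y={}&\Gamma\land[\mathcal X\setminus\mathcal C_y]\land[\mathcal X\setminus\mathcal C_{\lnot y}],\\
U_x={}&\Gamma\land[\{x,\lnot x\}]\land[\mathcal C_x\cup\{x\}]\land[\mathcal C_{\lnot x}\cup\{\lnot x\}]\\
&\land[\mathcal X\setminus(\mathcal C_x\cup\mathcal C_{\lnot x}\cup\{x,\lnot x\})],\\
\phi={}&[\mathcal X\setminus\{z\}]\lor\bigvee_yE_y\lor\bigvee_xU_x .
\end{aligned}
$$

There are no temporal operators, so the base weights are arbitrary positive numbers. We work with them directly.

*True instances.* We attain any target vector $\rho\in[1,2]^{\mathcal X}$. Set $x$ true when $\rho(x)\ge\rho(\lnot x)$ and false otherwise, and extend this to an assignment satisfying $\psi$.

Give the first disjunct weight $\rho(z)/2$. Its value is $\rho(z)$ on $z$ and at most $1$ elsewhere. All other weights will lie in $[1,2]$. The sets in each conjunction cover $\mathcal X$, so the value of a conjunction on $s$ is the least weight of a conjunct $[Z]$ with $s\in Z$. Give each $[\{C\}]$ in $\Gamma$ weight $\rho(C)$.

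- In $E_y$, let $\lambda$ be the true literal of $y$. Give $[\mathcal X\setminus\mathcal C_\lambda]$ weight $1$ and $[\mathcal X\setminus\mathcal C_{\lnot\lambda}]$ weight $2$. Then $E_y$ equals $\rho$ on $\mathcal C_\lambda$ and $1$ elsewhere.
- In $U_x$, let $\lambda$ be the true literal of $x$. Give $[\{x,\lnot x\}]$, $[\mathcal C_\lambda\cup\{\lambda\}]$, $[\mathcal C_{\lnot\lambda}\cup\{\lnot\lambda\}]$, and the last conjunct the weights $\rho(\lambda)$, $2$, $\rho(\lnot\lambda)$, and $1$. Then $U_x$ equals $\rho$ on $\mathcal C_\lambda\cup\{x,\lnot x\}$ and is at most $\rho$ elsewhere.

Every clause contains a true literal, so the maximum of the disjuncts is $\rho$. Hence all rankings occur.

*Rank-realizable instances.* Fix an assignment of $\boldsymbol x$, and let $S$ consist of all clauses and all true universal literals. Choose weights ranking $S$ above its complement, and let $\theta$ be the least robustness on $S$. Say that a disjunct *covers* $s$ if its value on $s$ is at least $\theta$. The covered signals are exactly those of $S$.

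The first disjunct is largest on $z\notin S$, so it covers nothing. In a conjunction that covers some signal, all weights are at least $\theta/2$. Call a conjunct *blocking* if its weight is below $\theta$. Such a conjunction covers exactly the signals outside the sets of its blocking conjuncts.

If $E_y$ covers anything, it must block $z$, so it covers only signals in $\mathcal C_\lambda$ for one literal $\lambda$ of $y$. Make this literal true. If $E_y$ covers nothing, assign $y$ arbitrarily.

Similarly, $U_x$ covers only signals in $\mathcal C_x\cup\mathcal C_{\lnot x}\cup\{x,\lnot x\}$. The true literal $\lambda$ of $x$ must therefore be covered by $U_x$, and $[\{x,\lnot x\}]$ is not blocking. Since $\lnot\lambda$ is not covered, $[\mathcal C_{\lnot\lambda}\cup\{\lnot\lambda\}]$ is blocking. So every clause covered by $U_x$ contains $\lambda$.

All clauses are covered, so the assignment satisfies $\psi$. ∎

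**Corollary 1.** Unless $\mathrm{NP}=\mathrm{coNP}$, no MILP constructed in polynomial time is feasible exactly on the rank-realizable instances, or exactly on the other instances.

*Proof.* MILP feasibility is in NP. Such a construction would place $\Pi_2^{\mathrm P}$ in NP or in coNP, and $\Pi_2^{\mathrm P}$ contains both. ∎

## V. Rank-Capacity of WSTL Formulas

We now determine how many signals can be ranked when the valuations need not lie near a common center. The constants in $\Theta(\cdot)$ are absolute.

### A. Capacity in terms of weights and leaves

**Theorem 3.** If $\phi$ is rank-realizable on $d\ge2$ signals, then $d!\le(dn)^{2p}$. For $4\le p\le n$, the largest rank-capacity of a formula with at most $p$ weights and at most $n$ leaves is
$$\Theta\!\left(\frac{p\log n}{\log(p\log n)}\right).$$

*Proof.* *Upper bound.* The arrangement of Lemma 1 has $H\le\binom{dn}2$ hyperplanes, and hence at most $\sum_{j\le p}\binom Hj\le(H+1)^p\le(dn)^{2p}$ regions. This proves the first claim, which gives
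$$d\log(d/e)\le2p\log d+2p\log n.$$
Put $Q=p\log n$. If $d\ge8p$, then $d\log d\le8Q$, so $d=O(Q/\log Q)$. If $d<8p$, the same bound holds because $\log Q\le2\log n$.

*Lower bound.* Let $q=\lfloor(p-2)/2\rfloor$, $D=\lceil Q\rceil$, and $b=\lfloor\log(n/p)/\log D\rfloor$. If $n<p^2$ or $b=0$, the claimed order is $O(p)$ and Proposition 1 suffices. Otherwise $b\ge\log n/(4\log D)$. With $T=D^b-1$ and fresh predicates, take
$$\phi=(\mu_1\lor\dots\lor\mu_{2q})\,\mathbf U_{[T,T]}\,\top .$$
It has $2q+2\le p$ weights and $2qD^b\le n$ leaves.

Let $e_j(t)$ be the $j$th base-$D$ digit of $t$. For $i\in(1{:}q)$ and $j\in(1{:}b)$, the signal $s_{ij}$ gives $\mu_i$ and $\mu_{q+i}$ the log-values $e_j(t)-Dt$ and $e_j(t)+Dt$ at time $t$. It makes all other predicates negative.

Choose any $u_i\in(0{:}T)$. Give $\mu_i$ and $\mu_{q+i}$ the log-weights $Du_i$ and $-Du_i$, and give Until unit weights. The log-robustness of $s_{ij}$ is
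$$\min_{t\in(0:T)}\big(e_j(t)+D|u_i-t|\big)=e_j(u_i).$$
These $qb\le D$ digits can be chosen freely, so $\mathrm{RC}(\phi)\ge qb=\Omega(Q/\log Q)$. ∎

In particular, four weights already allow unbounded rank-capacity.

### B. Capacity in terms of temporal depth

The preceding construction relies on the unweighted minimum inside Until. Without Until, nesting determines the capacity.

**Theorem 4.** For $p\ge4$ and $1\le L\le p$, the largest rank-capacity of an Until-free formula with at most $p$ weights and temporal depth at most $L$ is
$$\Theta\!\left(\frac{pL\log(2p/L)}{\log p}\right).$$
With unrestricted depth, it is $\Theta(p^2/\log p)$.

The lower bound reads many digits from one weight. The log-semantics has no subtraction, so we carry a number and its negative at two time instants. The next lemma updates such a pair.

**Lemma 2.** Let $m$ be even, and let $(\alpha_\tau,\beta_\tau)$, $\tau\in(0{:}m-1)$, be pairs of reals. For fresh predicates $\mu,\mu'$, put
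$$\psi'=\Diamond_{[0,2m-1]}\big(\mu'\land\square_{[0,m]}\Diamond_{[0,2m-1]}(\mu\land\psi)\big).$$
Suppose that $\psi$ has log-robustness $x$ at time $T$ and $y$ at time $T+2m$, where $x,y$ lie in a fixed bounded set and $T'=T-5m/2+1\ge0$. The $5m+5$ new weights can be fixed so that the following holds. For every $I\subseteq(0{:}m-1)$, there are values of $\mu,\mu'$, independent of $x,y$, for which $\psi'$ has log-robustness
$$x'=\max_{\tau\in I,\ \tau\ge m/2}\min(x+\alpha_\tau,y+\beta_\tau),\qquad y'=\max_{\tau\in I,\ \tau<m/2}\min(x+\alpha_\tau,y+\beta_\tau)$$
at times $T'$ and $T'+2m$, respectively.

*Proof.* Give both conjunctions and the outer $\Diamond$ log-weights $0$. Let $\mu$ be sufficiently large at $T$ and $T+2m$, and negative elsewhere.

Give the inner $\Diamond$ log-weight $\alpha_\tau$ at offset $\tau$ and $\beta_\tau$ at offset $m+\tau$. Its log-robustness is $x+\alpha_\tau$ at time $T-\tau$ and $y+\beta_\tau$ at time $T-\tau+m$. In particular, it is bounded on $(T-m+1{:}T+m)$.

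Give $\square$ log-weight $0$ at offsets $0$ and $m$, and a sufficiently large log-weight at the other offsets. Its log-robustness at $T-\tau$ is then $\min(x+\alpha_\tau,y+\beta_\tau)$.

Finally, let $\mu'$ be sufficiently large at the times $T-\tau$ with $\tau\in I$, and negative elsewhere. Among these times, the outer window starting at $T'$ contains exactly those with $\tau\ge m/2$. The window starting at $T'+2m$ contains exactly the others. ∎

**Lemma 3.** Let $q,J,b\ge1$ and $k\ge2$ be integers with $d=q\lfloor J/b\rfloor\le k^b$. Some Until-free formula with $2q+J(20k+5)$ weights and temporal depth $3J$ has rank-capacity at least $d$.

*Proof.* Put $m=4k$, $D=k^b$, and $B_t=D(16k)^{J-t+1}$ for $t\in(1{:}J)$. For arbitrary digits $g_{it}\in(0{:}k-1)$, let $W_i=\sum_tg_{it}B_t$. The signals $s_{ij}$, with $i\in(1{:}q)$ and $j\in(1{:}\lfloor J/b\rfloor)$, will not depend on these digits.

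Begin with a disjunction of $2q$ fresh predicates, with log-weights $\pm W_1,\dots,\pm W_q$. At each of the times $T=J(5m/2-1)$ and $T+2m$, the signal $s_{ij}$ sets one predicate to $1$ and the others to $-1$, so that $(x,y)=(W_i,-W_i)$. Apply Lemma 2 in $J$ stages. The last value $x'$ is then the log-robustness at time $0$.

At stage $t$, write $B=B_t$. For each $g\in(0{:}k-1)$ and $\epsilon\in\{0,1\}$, put $e=\epsilon gk^{(t-1)\bmod b}<D$. Place
$$(-gB+e,\ gB+B/2)\quad\text{and}\quad(-gB+B/2,\ gB-e)$$
in the upper and lower halves of the list of pairs, respectively. The signal $s_{ij}$ selects the pairs with $\epsilon=1$ if $(j-1)b<t\le jb$, and the pairs with $\epsilon=0$ otherwise.

We claim that before stage $t$,
$$x=-y=\sum_{u\ge t}g_{iu}B_u+z,$$
where $z$ is the sum of $g_{iu}k^{(u-1)\bmod b}$ over the stages $u<t$ with $(j-1)b<u\le jb$. Note that $0\le z<D$.

The claim holds for $t=1$. Assuming it for $t$, write $x=g_{it}B+\rho$. We have $\sum_{u>t}g_{iu}B_u\le B/16$ and $2D\le B/16$, so $0\le\rho$ and $\rho+D\le B/8$. With $\Delta=g_{it}-g$, Lemma 2 gives

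$$
\begin{aligned}
x'&=\max_g\min(\Delta B+\rho+e,\ -\Delta B-\rho+B/2),\\
y'&=\max_g\min(\Delta B+\rho+B/2,\ -\Delta B-\rho-e).
\end{aligned}
$$

For $\Delta=0$, the two minima are $\rho+e$ and $-\rho-e$, both in $[-B/8,B/8]$. For $\Delta\ne0$, both are at most $-3B/8$. Thus $x'=-y'=\rho+e$ with $g=g_{it}$, which proves the claim.

The final log-robustness of $s_{ij}$ is therefore the integer with base-$k$ digits $g_{it}$, $(j-1)b<t\le jb$. Every vector in $(0{:}D-1)^d$ is attained. Since $d\le D$, so is every ranking. ∎

*Proof of Theorem 4.* There are at most $p$ predicate occurrences. Each lies below at most $L$ temporal operators, whose window sizes sum to at most $p$. By the inequality of arithmetic and geometric means,
$$n\le p(1+p/L)^L\le p(2p/L)^L.$$
By concavity, $L\log(2p/L)\ge\log(2p)$ for $1\le L\le p$. Theorem 3 now gives the upper bound.

For the lower bound, let $J=\min(\lfloor L/3\rfloor,\lfloor p/100\rfloor)$. If $J=0$, the claimed order is $O(p)$ and Proposition 1 suffices. Otherwise put
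$$q=\lfloor p/4\rfloor,\qquad k=\lfloor p/(50J)\rfloor\ge2,\qquad b=\lceil2\log p/\log k\rceil .$$
Then $J=\Theta(L)$, $\log k=\Theta(\log(2p/L))$, and $b\le3\log p/\log k$. If $J<b$, the claimed order is again $O(p)$. If $J\ge b$, Lemma 3 applies because $q\lfloor J/b\rfloor\le p^2\le k^b$. It uses at most $p$ weights and depth at most $L$, and gives capacity at least $qJ/(2b)$, as required. Temporal depth never exceeds $p$, so the last assertion is the case $L=p$. ∎

### C. The sharp constant for two-level formulas

The capacity search of [1] stops at $n$ signals, since its certificate needs one leaf per signal. The true capacity can be larger, even without shared weights.

**Theorem 5.** As $n\to\infty$, the largest rank-capacity of a two-level formula with at most $n$ leaves is $(3/2+o(1))n$. The lower bound holds for disjunctions of conjunctions of predicates. Moreover, every formula with $n$ leaves has rank-capacity at most $(2+o(1))n$.

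We use the Upper Bound Theorem [11]: among polytopes with a given dimension and number of vertices, the cyclic polytope has the most faces of each dimension. A cyclic $h$-polytope with at most $n$ vertices is simplicial and has at most $2n^{h/2}$ facets. Hence a polytope in $\mathbb R^h$ with at most $n$ vertices has at most
$$2^{h+1}n^{h/2}+1\le(8\sqrt n)^h\tag{2}$$
faces, including the empty face and the polytope itself.

**Lemma 4.** Let $P\subset\mathbb R^n$ consist of $D\ge n$ points, no two of which agree in any coordinate. The number of sets $\{z\in P:F(z+v)\ge0\}$, $v\in\mathbb R^n$, is at most $(D+1)^n$. If $F$ is a maximum of minima over disjoint sets of coordinates, it is at most $(8eD/\sqrt n)^n$.

*Proof.* Such a set is determined by the position of each $-v_\ell$ among the $\ell$th coordinates of $P$. This gives the first bound.

In the second case, the set is a union of sets $O_t=\{z\in P:z_\ell\ge-v_\ell\text{ for all }\ell\in t\}$, one for each coordinate set $t$. Choose a representation minimizing $\sum_t|O_t|$. Let $Y_t$ consist of the points that minimize some coordinate $\ell\in t$ over $O_t$. Then $Y_t$ determines $O_t$.

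A point of $Y_t$ lies in no other $O_{t'}$. Otherwise, raising one threshold would remove only that point from $O_t$ and preserve the union. Thus $Z=\bigcup_tY_t$ satisfies $|Z|\le n$ and $Z\cap O_t=Y_t$. There are at most $(eD/n)^n$ choices of $Z$. It remains to show that, for fixed $Z$ and $t$ with $|t|=h$, there are at most $(8\sqrt n)^h$ choices of $Y=Y_t$.

We use the lifting of [5]. Replace the coordinates by their ranks in $Z$, and map $z$ to $\hat z=(\Lambda^{-z_\ell})_{\ell\in t}$. For nonempty $Y$, put $m_\ell=\min_{y\in Y}y_\ell$ and $J_y=\{\ell\in t:y_\ell=m_\ell\}$. The sets $J_y$ are nonempty and partition $t$. Consider
$$G(z)=\sum_{y\in Y}\lambda_y\sum_{\ell\in J_y}\Lambda^{m_\ell-z_\ell},$$
which is linear in $\hat z$.

As $\Lambda\to\infty$, the matrix of the equations $G(y)=1$, $y\in Y$, tends to $\operatorname{diag}(|J_y|)$. For large $\Lambda$ they therefore have a solution with all $\lambda_y\ge1/(2h)$. Each $z\in Z\setminus Y$ has $z_\ell\le m_\ell-1$ for some $\ell\in t$, so $G(z)\ge\Lambda/(2h)>1$. Hence $Y$ is exactly the set of points mapped to some face of $\operatorname{conv}\{\hat z:z\in Z\}$. One value of $\Lambda$ serves all of the finitely many $Y$, and (2) completes the proof. ∎

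*Proof of Theorem 5.* *Upper bounds.* Let $\phi$ be rank-realizable on $d$ signals. It suffices to treat $n\le d\le3n$, since rank-realizability passes to subsets.

Making the base weights independent loses no ranking, so we may take $f_i(v)=F(c_i+v)$ with $v\in\mathbb R^n$. Finitely many valuations witness all rankings. We may thus replace each entry $-\infty$ by a sufficiently small real number, and then perturb the $c_i$ so that no two agree in any coordinate. In the two-level case, we may assume that $F$ is a maximum of minima, by negating all log-values if necessary.

Let $K=\lceil n/\log n\rceil$. For any map $g:(1{:}d)\to(0{:}K)$, choose $v$ inducing a ranking that refines $g$. There are then levels $y_1,\dots,y_K$ such that $f_i(v)>y_k$ when $g(i)\ge k$, and $f_i(v)<y_k$ otherwise. These conditions are open, so $y$ may be chosen off the hyperplanes
$$y_k-y_{k'}=c_{i\ell}-c_{j\ell}\qquad(k\ne k').$$
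These hyperplanes cut $\mathbb R^K$ into at most $(nd^2K^2)^K=2^{O(n)}$ regions.

No two of the $dK$ points $z_{ik}=c_i-y_k\mathbf 1$ agree in any coordinate. Since $F(z_{ik}+v)=f_i(v)-y_k$, the index set $\{(i,k):F(z_{ik}+v)\ge0\}$ determines $g$. The family of these index sets, as $v$ varies, depends only on the order of the points in each coordinate, and hence only on the region of $y$. Lemma 4 gives
$$(K+1)^d\le2^{O(n)}(nK)^n\,n^{-\gamma n},$$
where $\gamma=1/2$ for two-level formulas and $\gamma=0$ in general. As $\log K=(1-o(1))\log n$, we obtain $d\le(2-\gamma+o(1))n$.

*Lower bound.* We construct conjunctions with $2k+1$ leaves that set the robustness of $3k$ signals. Fix $k$, let $m$ be a large multiple of $k$, and put $\eta=1/(m+1)$ and $M=3m+2$. The $3m$ signals are $s_{i,\tau}$, with $i\in(1{:}m)$ and $\tau\in\{-1,0,1\}$.

A coloring $\chi:(1{:}m)\to(1{:}k)$ defines a conjunction of fresh predicates $A_1,B_1,\dots,A_k,B_k,V$. On $s_{i,\tau}$, the predicates $A_{\chi(i)}$ and $B_{\chi(i)}$ have log-values $3i+\tau$ and $-(3i+\tau)$. If $\tau=0$, then $V$ has log-value $-\chi(i)\eta$. All other log-values are $M$.

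Given a ranking, choose targets $y_{i,\tau}\in(0,1)$ that induce it and assign the values $1-\eta,\dots,1-m\eta$ to the signals with $\tau=0$. List the indices $i$ by decreasing $y_{i,0}$, and cut the list into blocks of length $k$. Each block $(i_1,\dots,i_k)$ satisfies $y_{i_j,0}=Y-j\eta$ for some $Y\in(0,1]$.

Say that $\chi$ *fits* this block if $\chi(i_j)=j$ for all $j$. In that case, give $A_j$, $B_j$, and $V$ the log-weights
$$y_{i_j,-1}-3i_j+1,\qquad y_{i_j,1}+3i_j+1,\qquad Y.$$
Every log-value $M$ exceeds $1$ after weighting. For a signal $s_{i,\tau}$ with $\chi(i)=j$, put $\delta=3(i-i_j)+\tau$. The weighted log-values of $A_j$ and $B_j$ are
$$y_{i_j,-1}+1+\delta\qquad\text{and}\qquad y_{i_j,1}+1-\delta .$$
If $i\ne i_j$, then $|\delta|\ge2$ and one of them is negative. If $i=i_j$, the minimum over the conjunction is $y_{i,\tau}$, attained by $A_j$, $V$, or $B_j$ according as $\tau=-1$, $0$, or $1$. So the conjunction meets the targets of the $3k$ signals of its block, and has negative log-robustness on all other signals.

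It remains to fix the colorings before the ranking is known. Choose $m/k$ colorings independently and uniformly, and let $u=\lceil\sqrt m\rceil$. For $u$ of the colorings and $u$ disjoint ordered $k$-tuples of distinct indices, the $u^2$ fitting events are independent, each with probability $k^{-k}$. The probability that some such selection contains no fit is at most
$$m^{(k+1)u}\exp(-k^{-k}u^2),$$
which is below $1$ for large $m$. Fix colorings for which every selection contains a fit. For every ranking, a maximal matching of blocks to fitting colorings then leaves fewer than $u$ blocks unmatched.

Add $ku$ spare conjunctions, built in the same way with a single color. Each has three leaves and can serve any one index $i$, by taking $Y=y_{i,0}+\eta$. They serve the indices of the unmatched blocks. Give unused conjunctions weights small enough to make all their log-values negative.

The disjunction of all the conjunctions, with unit outer weights, now meets every target. It is therefore rank-realizable on $3m$ signals, and it has $(2+1/k)m+3ku$ leaves. For each $n$, take the largest admissible $m$. This gives capacity at least $(3k/(2k+1)-o(1))n$. Since $k$ is arbitrary, the lower bound follows. ∎

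## VI. Conclusion, Limitations, and Future Work

With linear independence added, the certificate of [1] is exact near its center, and it is complete for a single conjunction or disjunction. For two-level formulas, rank-realizability is already $\Pi_2^{\mathrm P}$-complete. Rank-capacity also goes beyond the certificate: it reaches $(3/2+o(1))n$ for two-level formulas, reaches $\Theta(p^2/\log p)$ under temporal nesting, and is not bounded by any function of $p$ when Until is allowed.

The upper bounds hold for all predicates and signal sets, and so are necessary conditions for rank-realizability. The matching lower bounds concern the best formula in each class. They use freely chosen signal coordinates and weights of widely varying size, so they need not persist under system dynamics or limited precision. For formulas with $n$ leaves and arbitrarily many levels, the largest capacity lies between $(3/2-o(1))n$ and $(2+o(1))n$. We have not determined this constant.

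## References

[1] R. Karagulle, G. A. Cardona, N. Ozay, and C.-I. Vasile, "Expressive power of WSTL formulas for learning to rank," arXiv:2609.22464, 2026.

[2] N. Mehdipour, C.-I. Vasile, and C. Belta, "Specifying user preferences using weighted signal temporal logic," *IEEE Control Systems Letters*, vol. 5, 2021.

[3] R. Karagulle, N. Aréchiga, A. Best, J. DeCastro, and N. Ozay, "A safe preference learning approach for personalization with applications to autonomous vehicles," *IEEE Robotics and Automation Letters*, vol. 9, 2024.

[4] T. M. Cover, "The number of linearly inducible orderings of points in $d$-space," *SIAM Journal on Applied Mathematics*, vol. 15, 1967.

[5] D. Bayer, I. Peeva, and B. Sturmfels, "Monomial resolutions," *Mathematical Research Letters*, vol. 5, pp. 31–46, 1998.

[6] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC dimension bounds for piecewise polynomial networks," in *Advances in Neural Information Processing Systems*, 1998, pp. 190–196.

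[7] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *Journal of Machine Learning Research*, vol. 20, 2019.

[8] M. Csikós, A. Kupavskii, and N. H. Mustafa, "Optimal bounds on the VC-dimension," arXiv:1807.07924, 2018.

[9] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[10] C. Wrathall, "Complete sets and the polynomial-time hierarchy," *Theoretical Computer Science*, vol. 3, 1976.

[11] P. McMullen, "The maximum numbers of faces of a convex polytope," *Mathematika*, vol. 17, 1970.
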